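# Global Recovery of Mixtures of Separable Dictionaries from as Few as Three Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that a sum of Kronecker-structured dictionaries can be learned in polynomial time, without initialization, from far fewer samples than it has atoms. Previous guarantees for this model were local, were not attained by a known algorithm, and required more than $p^2$ samples for $p$ atoms. The new guarantee covers tensors of order at least three and every mixture whose subdictionaries are bounded and mutually incoherent. It allows overcomplete subdictionaries, growing separation rank, noise, and nearly linear sparsity. Over a wide range of sparsity levels, three samples suffice. Mutual incoherence cannot simply be dropped: under a standard cryptographic assumption, no comparable algorithm exists for general mixtures, even orthogonal ones.

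## I. Introduction

Dictionary learning (DL) seeks a matrix $D\in\mathbb R^{m\times p}$ such that each data sample is close to a combination of a few of its columns, called atoms. For tensor data of order $N$ and side length $d$, the dimension is $m=d^N$, and an unstructured dictionary quickly becomes too large to store or estimate.

Kronecker-structured (KS) dictionaries, which are products of $N$ subdictionaries of size $d\times q$, avoid this cost [2]. However, all of their $p=q^N$ atoms are rank-one tensors. Ghassemi, Shakeri, Sarwate, and Bajwa [1] therefore studied mixtures of $r$ KS terms, also called low separation rank (LSR) dictionaries; see also [3]. Such a dictionary has at most $rNdq$ parameters.

The appeal of the LSR model is that a dictionary with so few parameters should be learnable from very little data. The existing theory does not establish this. It shows that about $rNdq\,p^2\rho^{-2}$ samples place *some local minimum* of a nonconvex objective within distance $\rho$ of the true dictionary [1]. It does not show that the data determine the dictionary, that it can be computed, or that fewer samples than atoms can suffice. In this paper, we prove all three statements for mutually incoherent mixtures.

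### A. Main Contributions

Our main result, Theorem 1, is a polynomial-time algorithm that recovers an LSR dictionary up to the order and scaling of its atoms. Without noise, it converges linearly to the exact dictionary. The table gives its noiseless sample complexity for expected sparsity $s$, when $N\ge3$, $r$, and the norm bounds are fixed. Polylogarithmic factors are suppressed, except in the entry $3$.

| Sparsity | Samples |
|---|---|
| $1\le s\le q$ | $q/s$ |
| $q\le s\le m/d$ | $3$ |
| $m/d\le s\le m$ | $(sd/m)^2$ |

The first row is optimal up to logarithmic factors. The last row is at most about $d^2$, an exponent that does not grow with $N$. In the middle row, all but a vanishing fraction of the atoms never occur in the data, yet all are recovered. The separation rank may also grow as a small power of $d$.

The proof faces three difficulties. First, even with square subdictionaries, each mode carries $rq>d$ unknown vectors when $r\ge2$. Second, a few samples do not provide the usual accurate estimate of a fourth cumulant. We show that a statistic of two samples is a distorted cumulant, and that multiplying overlapping copies of it overcomes the distortion. Third, the recovered vectors must be assembled into atoms. We do this by matching $r$ copies of the random support.

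Our second result, Theorem 2, concerns mixtures whose terms may be coherent with one another. Assuming that local pseudorandom generators exist, no efficient algorithm learns all such mixtures from $q^a$ active coefficients, for any exponent $a$ independent of $N$. In the incoherent case, about $q$ active coefficients suffice.

### B. Relation to Prior Work

Local identifiability was established for unstructured dictionaries in [4], for KS dictionaries in [5], and for mixtures in [1]. Minimax lower bounds for KS dictionaries appear in [6]. Schwab et al. [7] certify global optimality for a separable DL objective, which differs from recovering a generating dictionary. Global algorithms for unstructured DL [8]–[12] cannot recover atoms that are absent from the data. To our knowledge, no global recovery guarantee exploiting separation rank $r\ge2$ was known.

Several of our ingredients have precedents.

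- Fourth cumulants are classical in overcomplete source separation [13]. Virta et al. [14] use mode-wise fourth moments for a single KS mixing matrix with square factors.
- Gaussian rounding under spectral constraints on unfoldings comes from [11], and our step for improving its accuracy follows [12]. Lifting a fourth-order tensor to higher order appears in [15].
- Sign-based updates and projections that control the spectral norm appear in [9].
- Labeling random graphs through neighbors' degrees goes back to [16], and degree residues are used in [17].
- Rank-one completion through signs and logarithms is studied in [18].
- Our hardness proof adapts the approach of [19] to Goldreich's generator [20]. A related barrier for tensor completion is given in [21].

### C. Organization

Section II states the model. Section III recovers the subdictionary columns, and Section IV assigns them to mixture terms. Section V proves global recovery, Section VI proves the hardness result, and Section VII concludes. Proofs of Lemmas 1, 2, 5, and 7 are in the Appendix.

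## II. Preliminaries and Problem Statement

**Notation and Definitions:** We write $[q]=\{1,\dots,q\}$, $\mathbf 1_j$ for a standard basis vector, and $E_{ij}=\mathbf 1_i\mathbf 1_j^T$. Tensors are identified with their vectorizations, and $X_{(n)}$ is the mode-$n$ unfolding. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The columnwise Kronecker product satisfies $\|A\odot B\|\le\|A\|\max_j\|b_j\|$, and likewise with $A$ and $B$ exchanged.

**Generative Model:** Let $N\ge3$, $d\le q$, $m=d^N$, $p=q^N$, and $Q=rq$. We observe $L$ independent samples
$$
y_\ell=D^0x_\ell+\sigma g_\ell,\qquad D^0=\sum_{k=1}^r\bigotimes_{n=1}^N A_n^k\Lambda_n^k .
$$
Here $A_n^k\in\mathbb R^{d\times q}$ has unit columns $a^k_{n,j}$, and $\Lambda_n^k$ is diagonal. Fix $\kappa\ge1$.

**Assumption 1 (Dictionary).** We have $\|A_n^k\|\le\kappa$, and the diagonal entries of $\Lambda_n^k$ have magnitudes in $[1/\kappa,\kappa]$. For each $n$, distinct columns of $A_n=[A_n^1,\dots,A_n^r]$ have inner product at most $\mu$ in magnitude.

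**Assumption 2 (Coefficients and Noise).** The entries of $x_\ell$ are i.i.d. and symmetric. Each is nonzero with probability $\theta=s/p$, and then has magnitude in $[1,\kappa]$. The vector $g_\ell$ is standard Gaussian and independent of $x_\ell$.

For a large absolute constant $c_0$, define
$$
K=r(2\kappa)^N\log(Lp),\qquad \delta=K^{-c_0},\qquad \beta=(\theta+\sigma^2)\sqrt{q/\theta}.
$$

**Assumption 3 (Parameters).** We have $\max\{\mu,\theta,\sigma,1/d\}\le\delta^4$ and
$$
L\ge3L_0J,\qquad L_0=\Big\lceil\frac{q}{\delta^4s}\Big\rceil,\qquad J=\Big\lceil\frac{\beta^4}{\delta^4}\Big\rceil .
$$

These assumptions are in force through Section V. The algorithm is given $r,q,\kappa,s,\sigma$. We count arithmetic operations and treat singular value decompositions and convex projections as exact. Standard methods compute those we use in time polynomial in their size and the number of digits required.

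**Orders of Magnitude:** The letter $c$ denotes absolute constants that do not depend on $c_0$. We write $a\lesssim b$ if $a\le K^cb$, and $\tilde O(b)$ for an object of norm $\lesssim b$. Thus $r,N,(2\kappa)^N\lesssim1$. We choose $c_0$ last, so each $\tilde O(\delta)$ term is negligible compared with each quantity that is $\gtrsim1$.

Let $\|Z\|_{L_t}=(\mathbb E\|Z\|^t)^{1/t}$. We write $Z\prec b$ if
$$
\|Z\|_{L_t}\le(Kt)^c\,b\quad\text{for all }t\ge2 .
$$
Such bounds can be added, multiplied, and composed through conditioning. They also pass to maxima of $(Lp)^c$ variables, by increasing $t$ by $c\log(Lp)$. Markov's inequality with $t=K$ shows that $Z\prec b$ implies $\|Z\|\lesssim b$ with high probability (w.h.p.). This phrase means with probability at least $1-K^ce^{-K}$, which exceeds $1-1/p$.

**Concentration Tools:** The first lemma is standard.

**Lemma 1.** (a) Let $Z_i$ be independent centered $n_1\times n_2$ matrices, and let $v^2=\|\sum\mathbb EZ_iZ_i^T\|+\|\sum\mathbb EZ_i^TZ_i\|$. For $t\ge2$,
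$$
\Big\|\sum Z_i\Big\|_{L_t}\le c\big(t+\log(n_1+n_2)\big)\Big(v+\big\|\max_i\|Z_i\|\big\|_{L_t}\Big).
$$
(b) Let $(u_e,v_e)$ be independent pairs of centered variables, and let $v'$ be an independent copy of $v$. For fixed matrices $B_{ef}$, with any choice of the $B_{ee}$,
$$
\Big\|\sum_{e\ne f}u_ev_fB_{ef}\Big\|_{L_t}\le4\Big\|\sum_{e,f}u_ev'_fB_{ef}\Big\|_{L_t}.
$$

For a group of $L'\le L$ samples, we index coefficients by $e=(e_0,e_1,\dots,e_N)\in\mathcal I=[L']\times[q]^N$, where $e_0$ is the sample number. We put $T=L'q^{N-2}$. Given $q\times q$ matrices $G_n$, define
$$
\Gamma^{>j}_{ef}=1\{e_0=f_0\}\prod_{n>j}(G_n)_{e_nf_n}.
$$

**Lemma 2.** Suppose $\|G_n\|\le(2\kappa)^4$. Let $(u_e,v_e)$ be independent centered pairs with $u_e,v_e\prec1$ and variances $\lesssim\tau\le1$. With all sums taken over $e\ne f$,
$$
\begin{aligned}
\text{(i)}\quad&\textstyle\sum u_ev_f\Gamma^{>2}_{ef}\,E_{e_1e_2}\otimes E_{f_1f_2}\prec1+\tau q\sqrt T,\\
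\text{(ii)}\quad&\textstyle\sum u_ev_f\Gamma^{>1}_{ef}\,E_{e_1f_1}\prec1+\tau q\sqrt T,\\
\text{(iii)}\quad&\textstyle\sum u_ev_f\Gamma^{>1}_{ef}\,\mathbf 1_e(\mathbf 1_{e_1}\otimes\mathbf 1_{f_1})^T\prec1+\sqrt{\tau q}+\tau\sqrt{qT},\\
\text{(iv)}\quad&\textstyle\sum u_ev_f\Gamma^{>0}_{ef}\,E_{ef}\prec\sqrt\tau+\max_{e\ne f}|\Gamma^{>0}_{ef}|.
\end{aligned}
$$
If the arrays $u$ and $v$ are independent, (i) also holds with the terms $e=f$ included.

**Our Approach:** The first $2L_0J$ samples give approximations to the columns of each $A_n$. We use these to detect the supports of the remaining samples, which reveal how the columns fit together. An iteration on those same remaining samples then removes the approximation error.

## III. Recovering the Subdictionary Columns

We treat mode $1$. The other modes follow by permuting the modes. Put $A=A_1$, with columns $a_1,\dots,a_Q$, and $\mathcal A=A\odot A$.

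### A. A Fourth-order Statistic

For a tensor $y$, let $Y_t$ be its $d\times d$ slices along modes $1$ and $2$. Define the $d^2\times d^2$ matrix $\mathcal M(y,y')=\sum_tY_t\otimes Y'_t$. On rank-one tensors,
$$
\mathcal M\Big(\bigotimes b_n,\bigotimes b_n'\Big)=(b_1\otimes b_1')(b_2\otimes b_2')^T\prod_{n\ge3}\langle b_n,b_n'\rangle. \tag{1}
$$
Split the first $2L_0J$ samples into $J$ batches of $L_0$ pairs $(y_\ell,y_\ell')$. For each batch, form
$$
M=\sum_\ell\big(\mathcal M(y_\ell,y_\ell)-\mathcal M(y'_\ell,y'_\ell)\big),\qquad
M'=\sum_\ell\big(\mathcal M(y_\ell,y'_\ell)+\mathcal M(y'_\ell,y_\ell)\big).
$$
Let $\lambda_0=L_0s/q\ge\delta^{-4}$, and let $F$ be the average of $(MM^T-M'M'^T)/\lambda_0$ over the batches.

**Lemma 3.** W.h.p., $F=\mathcal AC\mathcal A^T+\tilde O(\delta)$ for a symmetric matrix $C$ with
$$
\|C\|\lesssim1,\qquad \min_jC_{jj}\gtrsim1,\qquad \max_{i\ne j}|C_{ij}|\lesssim\delta .
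$$

*Proof.* Consider one batch, so that $T=L_0q^{N-2}$ and $\lambda_0=\theta qT$. The atom with index $e$ is $d_e=\sum_k\gamma_e^k\bigotimes_na^k_{n,e_n}$, where $\gamma^k_e=\prod_n(\Lambda_n^k)_{e_ne_n}$. The informative part of $M$ is
$$
S=\sum_e(x_e^2-x_e'^2)\,\mathcal M(d_e,d_e).
$$

*Step 1: the structure of $S$.* By (1), $S=\sum_{k,l}(A_1^k\odot A_1^l)W^{kl}(A_2^k\odot A_2^l)^T$, where
$$
W^{kl}=\sum_e(x_e^2-x_e'^2)\,\gamma_e^k\gamma_e^l\prod_{n\ge3}\langle a^k_{n,e_n},a^l_{n,e_n}\rangle\,E_{e_1e_2}.
$$
Lemma 1(a) gives $W^{kk}\prec\sqrt{\lambda_0}$. Since $N\ge3$, it gives $W^{kl}\prec\mu\sqrt{\lambda_0}$ for $k\ne l$.

Let $W$ be block diagonal with blocks $W^{kk}/\sqrt{\lambda_0}$, whose entries we call $w^k_{ij}$. Put $\Xi=(A_2\odot A_2)^T(A_2\odot A_2)$ and $C=W\Xi W^T$. Then
$$
S\prec\sqrt{\lambda_0},\qquad C\prec1,\qquad SS^T/\lambda_0-\mathcal AC\mathcal A^T\prec\mu .
$$

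*Step 2: the entries of $C$.* The vectors $(w_{ij}^k)_k$ are centered and independent over $(i,j)$. By Cauchy–Schwarz, $(\mathbb Ex_e^2)^2\le\theta\,\mathbb Ex_e^4$, so $\operatorname{Var}(x_e^2)\ge\theta/2$. It follows that
$$
q^{-1}\lesssim\mathbb E(w^k_{ij})^2\lesssim q^{-1},\qquad \sum_j\mathbb E(w^k_{ij})^4\lesssim\lambda_0^{-1}+q^{-1},\qquad w^k_{ij}\prec\delta .
$$
An entry of $C$ equals $\sum_{j,j'}w^k_{ij}\Xi^{kl}_{jj'}w^l_{i'j'}$. Apply Lemma 1(b) to the terms with $(i,j)\ne(i',j')$. They become $\sum_jw^k_{ij}z_j$ for an independent vector $z\prec1$, which is $\prec\delta$ by Lemma 1(a).

The remaining terms occur only when $i=i'$. If $k\ne l$, their sum is $\prec\mu^2$. If $k=l$, it is $\sum_j(w^k_{ij})^2$, which has mean $\gtrsim1$ and fluctuation $\prec\delta$ by Lemma 1(a). All these bounds persist when $C$ is averaged over batches.

*Step 3: the remainder.* Regard the noise as one more KS term, with subdictionaries $[I_d\ \ 0]$ and independent $\mathcal N(0,\sigma^2)$ coefficients. Expand $M-S$ and $M'$ over pairs of KS terms using (1). Up to outer factors of norm $\lesssim1$, every resulting sum but one is covered by Lemma 2(i) with $\tau=\theta+\sigma^2$. The exception is the sum with coefficients $\sigma^2(g_e^2-g_e'^2)$, which is $\prec\sigma^2\sqrt{qT}$ by Lemma 1(a).

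Since $\tau q\sqrt T=\beta\sqrt{\lambda_0}$, both $M-S$ and $M'$ are $\prec1+\beta\sqrt{\lambda_0}$. Therefore
$$
Z:=(MM^T-M'M'^T-SS^T)/\lambda_0\prec\delta+\beta+\beta^2 .
$$

To compute $\mathbb EZ$, write one sample as $\sum_iz_ib_i$, where the $z_i$ are its coefficients and noise coordinates. Put $\mathcal M_{ij}=\mathcal M(b_i,b_j)+\mathcal M(b_j,b_i)$. One pair of samples contributes
$$
\tfrac12\sum_i(z_i^2-z_i'^2)\mathcal M_{ii}+\sum_{i<j}(z_iz_j-z_i'z_j')\mathcal M_{ij}\quad\text{to }M,
$$
$$
\sum_iz_iz_i'\,\mathcal M_{ii}+\sum_{i<j}(z_iz_j'+z_jz_i')\mathcal M_{ij}\quad\text{to }M'.
$$
In each line, the scalar coefficients are centered and uncorrelated. Corresponding variances agree when $i<j$, and also when $i=j$ is a Gaussian coordinate. Hence
$$
\mathbb EZ=-\frac{2(\mathbb Ex_e^2)^2}{\operatorname{Var}(x_e^2)}\cdot\frac{\mathbb ESS^T}{\lambda_0}=\tilde O(\theta).
$$
By Lemma 1(a), the average of $Z$ over batches is $\prec\theta+(\delta+\beta+\beta^2)/\sqrt J$. This is $\lesssim\delta$ because $J\ge\max\{1,\beta^4/\delta^4\}$. ∎

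### B. Decomposing the Statistic

When $J=1$, the matrix $C$ need not be close to diagonal in spectral norm. Thus $F$ need not approximate a weighted sum of fourth powers of the $a_j$. The next lemma shows that entrywise control of $C$ is enough.

**Lemma 4.** Given any $F$ satisfying the conclusion of Lemma 3, a randomized algorithm with running time $d^c$ returns, w.h.p., $Q$ unit vectors equal to $\pm a_1,\dots,\pm a_Q$ up to order and errors $\tilde O(\delta)$.

*Proof. Step 1: multiplying overlapping copies.* On $(\mathbb R^d)^{\otimes8}$, let $F^{(t)}$ act as $F$ on factors $t$ and $t+1$. Compute $\tilde F=F^{(1)}F^{(2)}\cdots F^{(7)}$. Expanding the product gives
$$
\tilde F=(\mathcal A\otimes A^{\otimes6})\,R\,(A^{\otimes6}\otimes\mathcal A)^T+\tilde O(\delta),
$$
where, for $i,j\in[Q]^7$,
$$
R_{ij}=\prod_{t=1}^7C_{i_tj_t}\prod_{t=1}^6\langle a_{j_t},a_{i_{t+1}}\rangle .
$$
Equivalently,
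$$
R=C^{(1)}\Delta_1C^{(2)}\Delta_2\cdots\Delta_6C^{(7)}.
$$
Here $C^{(t)}$ acts as $C$ on factor $t$ of $(\mathbb R^Q)^{\otimes7}$, and $\Delta_t$ is diagonal with entry $\langle a_{i_t},a_{i_{t+1}}\rangle$ at index $i$.

Each $\Delta_t$ is within $\mu$ of the coordinate projection $\Pi_t$ onto $\{i_t=i_{t+1}\}$. Moreover, $\Pi_{t-1}C^{(t)}\Pi_t$ has at most one nonzero entry in each row and column. Replacing $C$ by its diagonal in this product therefore changes it by at most $\max_{i\ne j}|C_{ij}|$ in spectral norm. Doing this for $t=2,\dots,6$ yields
$$
\tilde F=\sum_{j=1}^QC_{jj}^5\,(\xi_j\otimes a_j^{\otimes6})(a_j^{\otimes6}\otimes\xi_j)^T+\tilde O(\delta),\qquad \xi_j=\mathcal AC\mathbf 1_j. \tag{2}
$$
We have $\|\xi_j\|\lesssim1$ and
$$
\|\xi_j\|\ge\langle\xi_j,a_j^{\otimes2}\rangle\ge C_{jj}-\|A\|^2\max_{i\ne j}|C_{ij}|\gtrsim1 .
$$

*Step 2: orthogonalization.* Consider the two matrices with columns $(\xi_j/\|\xi_j\|)\otimes a_j^{\otimes3}$ and $a_j^{\otimes3}$. Their Gram matrices have unit diagonal and absolute off-diagonal row sums at most $\mu\|A\|^2$. They are therefore within $\tilde O(\delta)$, in spectral norm, of matrices with orthonormal columns $\phi_j$ and $\psi_j$, respectively.

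Let $\bar Z$ have columns $\phi_j\otimes\psi_j$, and let $\hat Z$ contain the top $Q$ left singular vectors of $\tilde F$. By (2), $\tilde F$ is within $\tilde O(\delta)$ of a matrix with the same range as $\bar Z$ and nonzero singular values $\gtrsim1$. Wedin's theorem gives $\hat Z=\bar ZO+\tilde O(\delta)$ for some orthogonal $O$.

*Step 3: rounding.* View vectors in $\mathbb R^{d^8}$ as $d^5\times d^3$ matrices. By semidefinite programming, find a matrix $Z$ whose columns $Z_1,\dots,Z_Q$ satisfy
$$
\|Z-\hat Z\|\le0.01,\qquad \Big\|\sum Z_iZ_i^T\Big\|\le2,\qquad\Big\|\sum Z_i^TZ_i\Big\|\le2 .
$$
The point $\bar ZO$ is feasible with constant slack.

In one trial, draw $g\sim\mathcal N(0,I_Q)$ and compute the top singular vectors $u,v$ of $Z(g)=\sum g_iZ_i$. Project $uv^T$ onto the range of $\hat Z$ to obtain
$$
B=\sum_j\langle u,\phi_j\rangle\langle v,\psi_j\rangle\,\phi_j\psi_j^T+\tilde O(\delta).
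$$
Accept the trial if $\|B\|\ge0.9$. The displayed coefficients have absolute sum at most $1$, so acceptance implies a constant gap between the top two singular values. The top right singular vector of $B$ is then $\pm a_j^{\otimes3}+\tilde O(\delta)$ for some $j$. The top left singular vector of its $d\times d^2$ reshaping is $\pm a_j+\tilde O(\delta)$. Thus every accepted trial returns an accurate column.

It remains to show that every column is found. Fix $j$, put $o=O^T\mathbf 1_j$, and write $g=\zeta o+g_\perp$ with $g_\perp\perp o$. Then $\|Z(o)-\phi_j\psi_j^T\|\le0.02$. Jensen's inequality and the matrix Gaussian series bound [23] give
$$
\mathbb E\|Z(g_\perp)\|\le\mathbb E\|Z(g)\|\le2\sqrt{\log(2d^5)} .
$$
Since $\zeta$ is an independent standard Gaussian, we have $\zeta>100\|Z(g_\perp)\|$ with probability at least $d^{-c}$. In that event $\|Z(g)/\zeta-\phi_j\psi_j^T\|\le0.03$, so $\langle u,\phi_j\rangle\langle v,\psi_j\rangle\ge0.94$ and the trial returns column $j$.

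Hence $d^{c+2}$ trials find all columns w.h.p. We remove duplicates by keeping a maximal set with pairwise absolute inner products at most $1/2$. ∎

## IV. Identifying the Mixture

We now condition on a successful outcome of Section III in every mode. By moving signs into the $\Lambda_n^k$, we may assume that the estimates satisfy $\hat a^k_{n,j}=a^k_{n,j}+\tilde O(\delta)$. The algorithm does not yet know their labels $(k,j)$.

From here on we use only the remaining $L'=L-2L_0J\ge L/3$ samples. Let $\Omega\subseteq\mathcal I$ be the support of their coefficients, and put
$$
X_e^k=\gamma_e^kx_e,\qquad \Sigma^k_e=\operatorname{sgn}(X^k_e),\qquad \lambda=L's/q=\theta qT .
$$
Since $\lambda\ge J\lambda_0$ and $\beta^2\ge\sigma^2q$, we have
$$
\lambda\ge\delta^{-4}\max\{1,\sigma^2q\},\qquad T\ge q\ge\delta^{-4}. \tag{3}
$$

View $\Omega$ as a hypergraph in which $e$ joins the vertices $(n,e_n)$, $n\in[N]$, with parallel edges allowed. The *signature* of a mode-$n$ vertex is a vector indexed by the residues modulo $\lceil3K\rceil$. For each residue, it counts the incident edges whose vertex in the cyclically next mode has degree congruent to that residue. Call a function on $\mathcal I$ *additive* if it has the form $\sum_{n=1}^Nf_n(e_n)$.

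**Lemma 5.** The following hold w.h.p.

(a) All degrees lie in $[\lambda/2,2\lambda]$.

(b) Every real additive $f$ satisfies $\sum_\Omega f^2\ge\frac\theta2\sum_{\mathcal I}f^2$. Every $\mathbb F_2$-valued additive function that vanishes on $\Omega$ vanishes everywhere.

(c) The hypergraph is connected, and vertices in the same mode have distinct signatures.

**Lemma 6.** W.h.p., the labels $(k,j)$, the support $\Omega$, and the signs $\Sigma^k$ can be computed in polynomial time. They are determined up to a permutation of the $r$ terms and, in each mode, a permutation of $[q]$ common to all terms.

*Proof.* Choose one estimated column in each mode, and correlate their tensor product with a sample. There are $L'Q^N\le Lp^2$ such correlations, since $r\le q$.

In such a correlation, each coefficient $X_e^k$ of that sample is multiplied by a product of $N$ inner products. This multiplier is $1+\tilde O(\delta)$ if the chosen columns are exactly the $\hat a^k_{n,e_n}$, and is $\tilde O(\delta)$ otherwise. For each $k$, the squared multipliers sum to at most $\kappa^{2N}$.

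By Lemma 1(a), the correlation equals $X_e^k$ if the chosen columns are the $\hat a^k_{n,e_n}$, and equals zero if they do not all come from one term, up to an error $\prec\delta+\sqrt\theta+\sigma$. Nonzero values of $X_e^k$ have magnitude at least $\kappa^{-N}$.

Thresholding at $\kappa^{-N}/2$ therefore gives exactly $r$ disjoint copies of $\Omega$, with their signs. By Lemma 5(c), the connected components identify the terms. Sorting each mode of each component by signature indexes all copies consistently. ∎

All later steps commute with these permutations, so we analyze them using the true labels.

## V. Global Recovery of the Dictionary

### A. Refinement

We first control the spectral norms of the estimates. Let $\rho_1\lesssim\delta$ be the accuracy in Lemma 4. For each $(k,n)$, consider the convex set of matrices with spectral norm at most $3\kappa/2$ whose columns are within $2\rho_1$ of the estimates. It contains $A_n^k$. Project the matrix of estimates onto this set in Frobenius norm, and normalize its columns.

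Call the result $\hat A_n^k$, and reuse $\hat a^k_{n,j}$ for its columns. Then $\|\hat A_n^k\|\le2\kappa$, and the column errors are still $\tilde O(\delta)$. With the true labels, these matrices do not depend on the remaining samples.

For the analysis, rescale each true column by a factor $1+\tilde O(\delta)$ so that
$$
\langle a^k_{n,j},\hat a^k_{n,j}\rangle=1. \tag{4}
$$
Absorb the inverse factors into $\Lambda_n^k$ and $X^k$, keeping the same symbols. The norm and magnitude bounds in Assumption 1 now hold with $2\kappa$.

A parameter $\omega=(H_n^k,h^k)$ consists of $d\times q$ matrices $H_n^k$ and arrays $h^k$ supported on $\Omega$. We use a Euclidean norm and a spectral norm:
$$
\|\omega\|^2=\lambda\sum_{k,n}\|H_n^k\|_F^2+\sum_k\|h^k\|^2,\qquad
\|\omega\|_{\rm sp}=\max_{k,n}\max\big\{\|H_n^k\|,\ \lambda^{-1/2}\|h^k_{(n)}\|\big\}.
$$
Let $\Phi(\omega)=\sum_k(\bigotimes_nH_n^k)h^k$, applied sample by sample. The stacked data are $y=\Phi(\omega^*)+\sigma g$, where $\omega^*=(A_n^k,X^k)$.

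Let $\Psi$ be the adjoint of the derivative $\Phi'$ at the known point $(\hat A_n^k,\Sigma^k)$. Explicitly, $\Psi z$ has blocks
$$
h^k_e=\Big\langle z_{e_0},\bigotimes_n\hat a^k_{n,e_n}\Big\rangle\quad(e\in\Omega),
$$
$$
H_n^k\mathbf 1_j=\frac1\lambda\sum_{e\in\Omega:\,e_n=j}\Sigma_e^k\;z_{e_0}(\hat a^k_{1,e_1},\dots,\,\cdot\,,\dots,\hat a^k_{N,e_N}),
$$
where the last expression contracts every mode except $n$.

Obtain $\omega^0$ from $\Psi y$ by rescaling each matrix column to have inner product $1$ with the corresponding $\hat a^k_{n,j}$. Let $\mathcal V$ be the subspace of parameters for which all these inner products are $0$. By (4), $\omega^*-\omega^0\in\mathcal V$.

**Lemma 7.** The following hold w.h.p.

(a) $\|\Psi\|\lesssim1$ and $\|\Psi g\|^2\lesssim dq+Ls$. Whenever $\|\omega-\omega^*\|_{\rm sp}\le1$, we have $\|\Phi'(\omega)-\Phi'(\omega^*)\|\lesssim\|\omega-\omega^*\|_{\rm sp}$.

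(b) There is a self-adjoint operator $\mathcal D$ on $\mathcal V$, with spectrum in $[K^{-2},K^2]$, such that
$$
|\langle\omega',(\Psi\Phi'(\omega^*)-\mathcal D)\omega\rangle|\lesssim\delta\|\omega'\|\|\omega\|\qquad\text{for all }\omega,\omega'\in\mathcal V .
$$

(c) $\|\omega^0-\omega^*\|_{\rm sp}\le\rho_2$, where $\rho_2=K^c\delta$.

Let $\mathcal B$ be the convex set $\{\omega\in\omega^0+\mathcal V:\|\omega-\omega^0\|_{\rm sp}\le\rho_2\}$. We iterate
$$
\omega^{t+1}=\operatorname{Proj}_{\mathcal B}\big(\omega^t+K^{-2}\Psi(y-\Phi(\omega^t))\big). \tag{5}
$$

### B. The Recovery Guarantee

**Algorithm 1: Global LSR-DL**

1. In each mode, form $F$ and estimate the columns as in Lemma 4.
2. Recover the labels, support, and signs as in Lemma 6.
3. Compute the $\hat A_n^k$ and $\omega^0$, and run (5).
4. Fit the relative column scales of the $r$ terms, as described in the proof below.

**Theorem 1.** There are absolute constants $c_0,c_1$ such that the following holds under Assumptions 1–3. For any $\varepsilon\in(0,1)$, Algorithm 1 runs in time polynomial in $L$, $p$, and $\log(1/\varepsilon)$, with an absolute exponent. With probability at least $1-1/p$, it returns subdictionaries whose mixture $\hat D=\sum_{k=1}^r\bigotimes_n\hat D_n^k$ satisfies
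$$
\frac1p\Big\|\hat D-D^0\bigotimes_{n=1}^NP_n\Big\|_F^2\le K^{c_1}\sigma^2\Big(1+\frac{dq}{Ls}\Big)+\varepsilon. \tag{6}
$$
Each $P_n$ is a permutation matrix times a diagonal matrix whose diagonal entries have magnitudes in $[1/(2\kappa),2\kappa]$.

In particular, when $\sigma=0$ the error is at most $\varepsilon$, and $L=3$ meets the sample requirement whenever $\delta^{-4}q\le s\le\delta^2p/q$.

*Proof.* Work on the events of the preceding lemmas, so that $\omega^*\in\mathcal B$.

*Convergence.* Integrating the derivative bound in Lemma 7(a) along a segment in $\mathcal B$ gives
$$
\Phi(\omega^t)-\Phi(\omega^*)=\Phi'(\omega^*)(\omega^t-\omega^*)+\tilde O\big(\delta\|\omega^t-\omega^*\|\big).
$$
Projection onto $\mathcal B$ is nonexpansive and factors through projection onto $\omega^0+\mathcal V$. Also $\|I-K^{-2}\mathcal D\|\le1-K^{-4}$. Lemma 7 therefore yields
$$
\|\omega^{t+1}-\omega^*\|\le\big(1-\tfrac12K^{-4}\big)\|\omega^t-\omega^*\|+K^{-2}\sigma\|\Psi g\| .
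$$
Initially $\|\omega^0-\omega^*\|^2\lesssim\lambda q=L's$. For any $\varepsilon'\in(0,1)$, after $K^c\log(2/\varepsilon')$ steps the iterate $\tilde\omega=(\tilde A_n^k,\tilde X^k)$ thus satisfies
$$
\mathcal E^2:=\frac{\|\tilde\omega-\omega^*\|^2}{L's}\lesssim\sigma^2\Big(1+\frac{dq}{Ls}\Big)+\varepsilon'. \tag{7}
$$

*Relative scales.* Put $b_n^k(j)=(\Lambda_n^k)_{jj}/(\Lambda_n^1)_{jj}$. For $e\in\Omega$,
$$
X_e^k/X_e^1=\prod_nb_n^k(e_n).
$$
We construct estimates $\tilde b_n^k$. To choose their signs, solve the linear system over $\mathbb F_2$ which requires the product of signs to equal $\Sigma_e^k\Sigma_e^1$ on $\Omega$. By Lemma 5(b), the product then has the correct sign at every index.

To choose their magnitudes, clip each $|\tilde X_e^k|$ to $[K^{-2},K^2]$, an interval containing the true value. Fit $\sum_n\log|\tilde b_n^k(e_n)|$ to $\log|\tilde X_e^k/\tilde X_e^1|$ by least squares on $\Omega$, subject to $\big|\log|\tilde b_n^k(j)|\big|\le2\log(2\kappa)$.

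The truth is feasible, so the fitted additive function has total squared error $\lesssim L's\,\mathcal E^2$ on $\Omega$. Lemma 5(b), followed by exponentiation on a bounded range, gives
$$
\frac1p\sum_{j\in[q]^N}\Big(\prod_n\tilde b_n^k(j_n)-\prod_nb_n^k(j_n)\Big)^2\lesssim\mathcal E^2. \tag{8}
$$

*Assembly.* Output $\hat D_n^k=\tilde A_n^k\operatorname{diag}(\tilde b_n^k)$. With exact values, the resulting mixture would be
$$
\sum_k\bigotimes_nA_n^k\operatorname{diag}(b_n^k)=D^0\bigotimes_n(\Lambda_n^1)^{-1}.
$$
Changing one Kronecker factor at a time shows that
$$
\frac1p\Big\|\bigotimes_n\tilde A_n^k-\bigotimes_nA_n^k\Big\|_F^2\lesssim\frac1q\sum_n\|\tilde A_n^k-A_n^k\|_F^2\le\mathcal E^2 .
$$
Combine this with (7) and (8), take $\varepsilon'=K^{-c}\varepsilon$, and restore the permutations from Lemma 6. This proves (6). Every linear-algebraic or convex subproblem has size at most $(Lp)^c$, which gives the running time. ∎

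### C. Discussion

*Scope.* Assumption 1 is deterministic. As an example, draw all subdictionary columns independently from the unit sphere, with $q=O(d)$ and $N$ fixed. Then $\kappa=O(1)$ and $\mu=O(\sqrt{\log(rq)/d})$ with probability tending to one, so $r$ may be a small fixed power of $d$. If $D^0$ has unit columns, as in [1], normalizing the columns of $\hat D$ leaves only a signed permutation as ambiguity.

*Sample size.* If $Ls\le\frac14q\log q$, each mode-$1$ index is independently unused with probability $(1-\theta)^{Lp/q}\ge q^{-1/2}$. With probability at least $1-e^{-\sqrt q}$, some subdictionary columns then have no effect on the data. Exact recovery therefore needs $Ls$ of order at least $q\log q$, so the factor $q/s$ in Assumption 3 is necessary.

*Noise.* Three samples tolerate $\sigma^2$ up to about $\sqrt{\theta/q}$. When $\theta\ll1/q$, this exceeds the signal variance per entry, which is about $\theta$. For $Ls\le dq$, the error in (6) has the same scaling as the KS minimax lower bound of [6], up to powers of $K$. For larger $Ls$, our bound levels off at $K^{c_1}\sigma^2$, and we do not claim that it is optimal there.

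## VI. Hardness without Mutual Incoherence

One might hope to replace mutual incoherence by incoherence of $D^0$ and of each subdictionary separately. We rule this out under the following assumption from [19].

**Assumption 4 (Local Pseudorandom Generators).** For every $a>1$, there are $N$ and $P:\{0,1\}^N\to\{0,1\}$ with the following property. Draw a uniform secret $z\in\{0,1\}^\nu$ and $\nu^a$ independent uniform ordered $N$-tuples of distinct positions. Label each tuple by $P$ applied to its bits of $z$. Given the tuples and labels, no randomized polynomial-time algorithm distinguishes these labels from independent fair bits with advantage above $1/3$.

**Theorem 2.** Under Assumption 4, for every $a>1$ there are constants $N,r,\kappa$ and a family of dictionaries, with $d=q$ even, such that the following hold.

(a) Each $D^0$ and each $A_n^k$ is orthogonal. Assumption 1 holds except for the coherence bound between different terms.

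(b) Suppose that $\sigma=0$, the nonzero coefficients are $\pm1$, $s\ge1$, and $Ls\le q^a$. No polynomial-time algorithm, for all large $q$ and all members of the family, returns with probability at least $0.99$ a matrix $\hat D$ satisfying $\|\hat D-D^0\Pi\|_F^2\le10^{-4}p$ for some signed permutation $\Pi$.

*Proof.* Take $P$ for the exponent $a+1$, adding unused inputs so that $N\ge a+3$. Put $q=2\lfloor\nu/N\rfloor$, and take $N$ disjoint parts $z_1,\dots,z_N$ of the secret, each of length $q/2$. Identify $\mathbb R^q$ with $\mathbb R^{q/2}\otimes\mathbb R^2$, and let
$$
U=\tfrac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}.
$$
Define $D^0$ to be block diagonal, with one $2^N\times2^N$ block for each $i\in[q/2]^N$. The block is $I$ if $P(z_{1,i_1},\dots,z_{N,i_N})=0$, and is $U\otimes I$ otherwise. This matrix is orthogonal.

The Fourier expansion of $P$ writes $D^0-I$ as a sum of at most $2^N$ KS terms. Since $U-I$ is a multiple of a rotation, each factor is a constant multiple of an orthogonal matrix. This proves (a).

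Suppose a learner as in (b) exists. Given the labeled tuples, retain those whose $n$th position lies in part $n$ for every $n$, and discard repetitions. With probability $1-o(1)$, this leaves a uniformly random sequence of more than $1000q^a+1$ distinct labeled blocks.

Draw the $L$ coefficient arrays. With probability at least $0.999$, they activate at most $1000q^a$ blocks. Their distribution is invariant under permutations of the blocks, so we may move the active blocks to the first blocks of our sequence. Their labels then let us compute the samples and run the learner.

Take the next block in the sequence, and a uniform standard basis vector $v$ within it. Predict label $0$ exactly when $\hat D$ has a column within $0.3$ of $v$ or $-v$.

Suppose the labels come from the secret. If the label is $0$, then $v$ is an atom. If it is $1$, every atom is farther than $0.6$ from $\pm v$. When the learner succeeds, at most $10^{-4}p/0.09$ of its columns have error above $0.3$, and each causes a wrong prediction for at most two vectors $v$. Given the samples, $v$ is within $o(1)$ of uniform in total variation. The prediction is thus correct with probability at least $0.98$ for large $q$.

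For independent labels, it is correct with probability $1/2$. This contradicts Assumption 4. ∎

## VII. Conclusion

Mutually incoherent mixtures of separable dictionaries can be recovered globally in polynomial time, from as few as three tensors. Under Assumption 4, a small parameter count alone does not give such a guarantee.

Several questions remain. Our method needs a third mode to separate the terms, so it does not cover matrix data. The exponents in the running time and in the powers of $K$ are large, so Algorithm 1 establishes tractability but is not a practical method. It would be useful to know whether the faster heuristics of [1] attain similar guarantees, and whether the term in (6) that does not decrease with $L$ can be removed.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** Part (a) is the matrix Rosenthal inequality [22, Thm. A.1], after symmetrization and self-adjoint dilation.

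For (b), let $I$ be a uniformly random set of indices. The off-diagonal sum equals $4\,\mathbb E_I\sum_{e\in I,f\notin I}u_ev_fB_{ef}$. For fixed $I$, replacing $v$ by $v'$ does not change the law of this restricted sum. The result is the conditional expectation of the full decoupled sum given $(u_e)_{e\in I}$ and $(v'_f)_{f\notin I}$. Apply Jensen's inequality twice. ∎

**Proof of Lemma 2.** By Lemma 1(b), we may take $u$ and $v$ independent, including the diagonal terms in (i)–(iii). Conditionally on $v$, each expression has the form $\sum_eu_eB_e$. By Lemma 1(a),
$$
\sum_eu_eB_e\prec\sqrt\tau\,w+\max_e\|B_e\|,\qquad w^2=\Big\|\sum B_eB_e^T\Big\|+\Big\|\sum B_e^TB_e\Big\|. \tag{9}
$$
The same lemma gives $v_{(n)}\prec1+\sqrt{\tau qT}$.

(i) Here $B_e=E_{e_1e_2}\otimes V_t$, where $V_t=\sum_f\Gamma^{>2}_{ef}v_fE_{f_1f_2}$ depends only on $t=(e_0,e_3,\dots,e_N)$. As a $T\times T$ matrix, $\Gamma^{>2}$ has norm $\lesssim1$. Hence $V_t\prec1+\sqrt{\tau q}$ by Lemma 1(a). Moreover,
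$$
w^2=q\Big\|\sum_tV_tV_t^T\Big\|+q\Big\|\sum_tV_t^TV_t\Big\|\lesssim q\big(\|v_{(1)}\|^2+\|v_{(2)}\|^2\big).
$$
Substitute these bounds into (9), using $\sqrt{\tau q}\le1+\tau q$.

(ii) Let $z_e=\sum_f\Gamma^{>1}_{ef}v_f\mathbf 1_{f_1}$, which does not depend on $e_1$. Again $z_e\prec1+\sqrt{\tau q}$. These vectors form a $q\times qT$ matrix $V$ with $\|V\|\lesssim\|v_{(1)}\|$. Now $B_e=\mathbf 1_{e_1}z_e^T$, so $w^2=\|V\|_F^2+q\|V\|^2\le2q\|V\|^2$, and (9) applies.

(iii) Here $B_e=\mathbf 1_e(\mathbf 1_{e_1}\otimes z_e)^T$, so $w^2=\max_e\|z_e\|^2+\|V\|^2$, and (9) applies.

(iv) Let $V$ have entries $\Gamma^{>0}_{ef}v_f$ off the diagonal and zeros on it. Then $V\prec1$. By Lemma 1(a), each row is $\prec\sqrt\tau+\max_{e\ne f}|\Gamma^{>0}_{ef}|$. Apply (9) with $B_e=E_{ee}V$ and $w^2\le2\|V\|^2$. ∎

**Proof of Lemma 5.** (a) Each degree is binomial with mean $\lambda$, so this follows from Chernoff's bound and (3).

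(b) The real additive functions form a subspace of dimension at most $Nq$. By symmetry, the rows of an orthonormal basis matrix for it all have squared norm at most $Nq/|\mathcal I|$. Since $\theta|\mathcal I|=\lambda q$, the matrix Chernoff bound [23] gives failure probability at most $Nq\,e^{-\lambda/(8N)}$.

Over $\mathbb F_2$, write $f$ as a constant plus $\sum_nf_n(e_n)$, where each $f_n$ has at most $q/2$ nonzero values. Let $w$ be the largest of these counts. The case $w=0$ follows from (a). For $w\ge1$, there are at most $2(q+1)^{Nw}$ such functions. Each is nonzero on at least a fraction $w/q$ of $\mathcal I$, so it vanishes on $\Omega$ with probability at most $e^{-\lambda w}$. Sum over $w$.

(c) For a connected component $V$, the additive function $1\{(1,e_1)\in V\}-1\{(2,e_2)\in V\}$ vanishes on $\Omega$, and hence everywhere. Thus $V$ contains all or none of the mode-$1$ vertices. By (a), every component contains at least one, so there is only one component.

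For the signatures, let $B_{ij}$ count the edges through vertex $i$ of one mode and vertex $j$ of the next. These counts are independent $\operatorname{Bin}(T,\theta)$ variables. Put $h=\lceil3K\rceil$ and fix $i\ne i'$. Then
$$
\Pr(B_{ij}\ne B_{i'j})\ge\Pr(B_{ij}+B_{i'j}\text{ is odd})=\tfrac12\big(1-(1-2\theta)^{2T}\big)\ge\tfrac14\min\{1,\theta T\}.
$$
The rest of column $j$ has an independent binomial sum. Its nontrivial Fourier coefficients modulo $h$ have magnitude at most $e^{-\lambda/h^2}$, so it takes each residue with probability at least $1/(2h)$. Except with probability $h\,e^{-\min\{q,\lambda\}/(8h)}$, every residue is therefore the degree residue of some $j$ with $B_{ij}\ne B_{i'j}$.

Condition on the other rows and on the unordered pairs $\{B_{ij},B_{i'j}\}$. This fixes all column sums and leaves the signs of the nonzero differences independent and uniform. The two signatures then agree with probability at most $2^{-h}$. A union bound over at most $Nq^2$ pairs finishes the proof. ∎

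**Proof of Lemma 7.** Define $\Psi$ using the true support and signs. It is then independent of $g$, and it equals the computed operator on the event of Lemma 6. For a pair of terms $(k,l)$, we apply Lemma 2 with $G_n=(\hat A_n^k)^TA_n^l$ and $\tau=\theta$. An entry of $G_n$ is $1$ if it is diagonal and $k=l$, and is $\tilde O(\delta)$ otherwise. By (3), the four bounds of Lemma 2 become, respectively,
$$
\delta\lambda,\qquad\delta\lambda,\qquad\delta\sqrt\lambda,\qquad\delta. \tag{10}
$$

(a) Lemma 1(a) gives $X^k_{(n)},\Sigma^k_{(n)}\prec\sqrt\lambda$. For any matrices $B_n$ and array $h$,
$$
\Big\|\Big(\bigotimes_nB_n\Big)h\Big\|\le\|B_1\|_F\,\|h_{(1)}\|\prod_{n>1}\|B_n\|,
$$
and similarly in the other modes. Together with $\|\bigotimes B_n\|=\prod\|B_n\|$, this bounds each summand of $\Phi'$ and gives $\|\Psi\|\lesssim1$. Changing one factor at a time gives the bound on $\Phi'(\omega)-\Phi'(\omega^*)$. Finally, $\Psi$ has rank at most $rNdq+r|\Omega|$, which gives the bound on the Gaussian vector $\Psi g$.

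(b) We must expand
$$
\big\langle\Phi'(\hat A,\Sigma)\omega',\ \Phi'(A,X)\omega\big\rangle .
$$
Say that a summand of a derivative has type $0$ if it varies the coefficients, and type $n$ if it varies mode $n$. Fix $(k,l)$ and a pair of types, and omit the superscripts. Up to permuting modes and exchanging sides, the contribution is a sum over $e,f$ of one of the following.

| Types | Summand | Part of Lemma 2 |
|---|---|---|
| $1,2$ | $\Sigma_eX_f(H_1'^TA_1)_{e_1f_1}(\hat A_2^TH_2)_{e_2f_2}\Gamma^{>2}_{ef}$ | (i) |
| $1,1$ | $\Sigma_eX_f(H_1'^TH_1)_{e_1f_1}\Gamma^{>1}_{ef}$ | (ii) |
| $0,1$ | $h'_eX_f(\hat A_1^TH_1)_{e_1f_1}\Gamma^{>1}_{ef}$ | (iii) |
| $0,0$ | $h'_eh_f\Gamma^{>0}_{ef}$ | (iv) |

In the second row, use that $H_1'^TH_1$ has nuclear norm at most $\|H_1'\|_F\|H_1\|_F$. In the last two rows, write $h'_e=\Sigma_e(\Sigma_eh'_e)$, and likewise for $h$, to supply the random factors in Lemma 2. The bounds (10) concern operator norms. They therefore show, simultaneously for all $\omega,\omega'$, that the terms $e\ne f$ contribute $\tilde O(\delta\|\omega'\|\|\omega\|)$.

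Now take $e=f$. If $k\ne l$, at least $N-2\ge1$ modes contribute a factor $\langle\hat a^k_{n,j},a^l_{n,j}\rangle=\tilde O(\delta)$. If $k=l$ and the types differ, the definition of $\mathcal V$ supplies one of the factors
$$
\langle\hat a_{n,j},H_n\mathbf 1_j\rangle=0,\qquad \langle H'_n\mathbf 1_j,a_{n,j}\rangle=\tilde O(\delta\|H'_n\mathbf 1_j\|).
$$
By Cauchy–Schwarz and Lemma 5(a), these terms also total $\tilde O(\delta\|\omega'\|\|\omega\|)$.

By (4), the remaining terms sum exactly to $\langle\omega',\mathcal D\omega\rangle$. Here $\mathcal D$ fixes each $h^k$ and multiplies column $j$ of $H_n^k$ by
$$
w^k_{n,j}=\frac1\lambda\sum_{e:\,e_n=j}|X_e^k|\in[K^{-2},K^2].
$$

(c) The signal part of the matrix block $(k,1)$ of $\Psi y$ is
$$
\frac1\lambda\sum_lA_1^l\sum_{e,f}\Sigma_e^kX_f^l\,\Gamma^{>1}_{ef}E_{f_1e_1}.
$$
The terms $e\ne f$ contribute $\tilde O(\delta)$ by (10). The terms $e=f$ contribute $A_1^k\operatorname{diag}(w^k_{1,j})+\tilde O(\delta)$.

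The noise part is $\sigma/\lambda$ times the product of a Gaussian matrix with $d$ rows and an independent matrix with $q$ columns and norm $\prec\sqrt\lambda$. It is thus $\prec\sigma\sqrt{q/\lambda}\le\delta$, by (3). By (4), rescaling the columns gives $A_1^k+\tilde O(\delta)$ in spectral norm. The other modes are identical.

For the coefficient block $k$, put $\chi_e=1\{e\in\Omega\}$, and write $\Gamma^{kl}$ for the matrix $\Gamma^{>0}$ of the pair $(k,l)$. The error at $e$ is
$$
\sum_{l\ne k}\Gamma^{kl}_{ee}X_e^l+\chi_ez_e,\qquad
z_e=\sum_l\sum_{f\ne e}\Gamma^{kl}_{ef}X_f^l+\sigma\Big\langle g_{e_0},\bigotimes_n\hat a^k_{n,e_n}\Big\rangle .
$$
The first array has independent centered entries of size $\lesssim\delta$ and variance $\lesssim\theta\delta^2$. Its unfoldings are $\prec\delta\sqrt\lambda$ by Lemma 1(a). That lemma also gives $z_e\prec\delta$.

Split $\chi_e=(\chi_e-\theta)+\theta$. For the centered part, Lemma 1(b) with zero diagonal lets us take $z$ independent of $\chi$. Lemma 1(a) then bounds each unfolding by $\prec\sqrt\lambda\max_e|z_e|\prec\delta\sqrt\lambda$.

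For the other part, note that $\Gamma^{kl}$ and its diagonal are both Kronecker products. Hence
$$
\theta z_{(n)}\prec\theta\big(\sqrt\lambda+\sigma\sqrt{qT}\big)\lesssim\delta\sqrt\lambda .
$$
This proves (c). ∎
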